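# Deciding Asynchronous Noninterference for All ω-Rational Equivalences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-flow policies typically require that executions related in some way are indistinguishable to an observer. Asynchronous HyperLTL (A-HLTL) can describe such relations between executions that run at different speeds, but its model-checking problem is highly undecidable. We show that decidability is restored whenever the required relation is an equivalence. For finite Kripke structures and infinite traces, $\forall\pi.\forall\pi'.\,\mathsf E\psi_{in}\rightarrow\mathsf E\psi_{out}$ is decidable for arbitrary temporal formulas, under the promise that $\mathsf E\psi_{out}$ defines an equivalence on the traces of the system. This follows from a theorem on two-tape Büchi automata: inclusion of an ω-rational relation in an ω-rational equivalence is decidable, and every failure has an ultimately periodic witness. The theorem also covers equivalences that have no Borel normal form. On the negative side, the problem is undecidable if only symmetry or only transitivity is promised.

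## 1 Introduction

Hyperproperties [8] relate several executions of a system. The standard example is noninterference [13]: executions that agree on their public inputs must look the same to an observer. HyperLTL [7] compares executions position by position, which is too strict when the observer cannot count internal steps. Baumeister et al. [1] therefore introduced A-HLTL. Its modality $\mathsf E$ asks for a *trajectory*, a schedule that decides which traces advance at each instant.

Model checking A-HLTL is undecidable [1], and in fact as hard as truth in second-order arithmetic [20]. The decidable fragments of [1] allow just one kind of temporal comparison between traces, the *phase formula*, which says that certain propositions always agree.

Many observers lie outside these fragments. Consider a controller that should recover from transient disturbances: if two executions eventually receive the same inputs, then they eventually produce the same outputs. Write $I_\pi=I_{\pi'}$ for agreement on a set $I$ of propositions. The requirement is

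$$\forall\pi.\forall\pi'.\ \ \mathsf E\,\Diamond\Box(I_\pi=I_{\pi'})\ \rightarrow\ \mathsf E\,\Diamond\Box(O_\pi=O_{\pi'}).$$

It uses two independent trajectories, an extension proposed in [1] and developed in [15]. Its conclusion is not a phase formula, and no finite prefixes refute it. The conclusion is, however, an *equivalence relation*, as one expects of indistinguishability.

In this paper, we show that this property alone suffices. An existential trajectory formula defines an *ω-rational* relation, that is, one accepted by a Büchi automaton with two independently moving heads. We prove the following for every ω-rational relation $R$ and every ω-rational equivalence $\sim$.

1. If $R\not\subseteq{\sim}$, then some pair of ultimately periodic words witnesses this.
2. It is decidable whether $R\subseteq{\sim}$.

Consequently, model checking is decidable for all formulas of the above shape whose conclusion defines an equivalence, with no syntactic restriction on the two temporal bodies. Being an equivalence is a promise on the input, which the algorithm does not check. We give no complexity upper bound.

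One might try to compute a normal form of each trace and compare normal forms, as the acceleration construction of [1] does for phase formulas. This works on finite words, and we prove it as a tool. On infinite words it is impossible, already for the example above. We instead show that every valid inclusion has a finite certificate. The certificate has one part for infinite tails and one for finite prefixes. Each part constrains the choice of the other, and a uniform pigeonhole bound shows that the two can be made to fit.

*Organization.* Section 2 contains the preliminaries, and Section 3 defines observers and gives examples. Section 4 presents the decision procedure. Section 5 shows that its hypothesis cannot be weakened to symmetry or transitivity. Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. For traces, $\Sigma=2^{\mathsf{AP}}$. A *lasso* is a word $xy^\omega$. We write $w[s,t)$ for the factor of $w$ between positions $s$ and $t$, and $w[t..]$ for the suffix from position $t$. The infinite traces of a finite Kripke structure $\mathcal K$ form the set $\mathsf{Traces}(\mathcal K)$.

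**A-HLTL.** A trajectory is an infinite sequence of nonempty sets of trace variables. At each instant the listed traces advance and the others stay where they are. As in [5], trajectories are fair: every trace advances infinitely often. For an LTL formula $\psi$ over atoms $p_\pi$, the formula $\mathsf E\psi$ holds if $\psi$ holds along some trajectory.

**Two-tape automata.** Each transition of a two-tape automaton reads one letter from one tape, so a path is labeled by a pair of words. Pairs are concatenated componentwise, and $x_1,x_2$ denote the components of a pair $x$. A *configuration* consists of a state and two head positions. A word *leads* from $q$ to $q'$ if some path from $q$ to $q'$ reads it on tape 1.

With final states, these automata accept the *rational* relations on finite words. We use three classical facts [21, 22].

- **(F1)** Rational relations are effectively closed under union, inverse, composition and restriction to regular languages. Their projections are regular.
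- **(F2)** Every rational relation effectively contains a rational function with the same domain.
- **(F3)** It is decidable whether a rational relation is a function. Hence, for rational functions $f,g$ and a rational relation $U$, it is decidable whether $f(x_1)=g(x_2)$ for all $x\in U$.

For infinite words, some transitions are marked as accepting. A finite path is accepting if it contains one of them, and a run is accepting if it contains infinitely many. We assume without loss of generality that every accepting loop reads from both tapes. The accepted subsets of $\Sigma^\omega\times\Sigma^\omega$ are the *ω-rational* relations. They satisfy the analogue of (F1), and membership of a pair of lassos is decidable.

A morphism $\eta$ from $\Sigma^*$ to a finite monoid *respects* an automaton if it separates $\varepsilon$ from all other words and the following holds whenever $\eta(u)=\eta(u')$. Every path reading $u$ on one tape can be replaced by a path with the same endpoints reading $u'$ on that tape. The new path is accepting if the old one is, and it reads nothing on the other tape if the old one does. It suffices that $\eta$ recognizes finitely many computable regular languages.

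## 3 Asynchronous Observers

### 3.1 Observational Formulas

A *relational formula* has the form $\varphi(\pi,\pi')=\exists\pi_1\dots\exists\pi_m.\,\mathsf E\psi$ with $m\ge0$. On $\mathcal K$ it defines a relation $[\![\varphi]\!]\subseteq\mathsf{Traces}(\mathcal K)^2$. This relation is effectively ω-rational (cf. [5]). An automaton guesses the trajectory and the quantified traces, runs $\mathcal K$ on every trace, runs a Büchi automaton for $\psi$ on the aligned traces, and checks fairness.

A relation $F$ is *difunctional* if $uFv$, $u'Fv$ and $u'Fv'$ imply $uFv'$. Every symmetric and transitive relation is difunctional. We call $\varphi$ an *observer* for $\mathcal K$ if $[\![\varphi]\!]$ is difunctional, in particular if it is an equivalence. An *observational formula* is

$$\forall\pi.\forall\pi'.\ \varphi_{in}(\pi,\pi')\rightarrow\varphi_{out}(\pi,\pi'),$$

where $\varphi_{in}$ is any relational formula and $\varphi_{out}$ is an observer.

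### 3.2 Examples of Observers

*Phase observers.* The formula $\mathsf E\Box(O_\pi=O_{\pi'})$ defines stuttering equivalence on $O$.

*Eventual observers.* The formula $\mathsf E\Diamond\Box(O_\pi=O_{\pi'})$ defines the equivalence from the introduction. If $|O|\ge2$, it is not the kernel of any Borel function on $\Sigma^\omega$ with values in a Polish space. Such a function would be invariant under finite changes, and hence constant on a comeager set by the topological zero-one law. But every class is meager.

*Mixed observers.* The formula $\mathsf E\big(\Box(P_\pi=P_{\pi'})\wedge\Diamond\Box(O_\pi=O_{\pi'})\big)$ imposes both requirements on one trajectory. It is transitive because two trajectories that share a trace can be merged into a trajectory for three traces.

*Translation validation.* A source and a target program may encode their results differently. A relational formula that holds exactly when the two traces encode the same result is difunctional.

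## 4 Model-Checking Observational Formulas

### 4.1 Equivalences on Finite Words

A *cross-section* of an equivalence contains exactly one word of each class.

**Proposition 1.** *Every rational equivalence on a regular set of finite words has a regular cross-section.*

Johnson [16] asked whether this holds. We know of no published proof, so Appendix A gives one. The *canonical function*, which maps each word to its representative, is rational by (F1). It can be computed by enumerating regular sets and testing them with (F1) and (F3).

**Lemma 1.** *Let $G\subseteq H$ be reflexive and symmetric rational relations on a regular set, with transitive closures $G^*$ and $H^*$. Suppose that among any $C+1$ words of an $H^*$-class, two are related by $G$. Then $G^*=G^{2C}$ and $H^*=H^{2C}$ are rational. Moreover, there is a coloring with finitely many regular color classes that is constant on $G^*$-classes and separates distinct $G^*$-classes within each $H^*$-class.*

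*Proof.* A shortest $G$-path or $H$-path of length $2C$ would contain $C+1$ pairwise nonadjacent words. This proves the first claim. Take a regular cross-section $S$ of $G^*$. On $S$, the classes of $H^*$ have at most $C$ elements. By repeatedly removing a regular cross-section of $H^*$ restricted to what remains, we split $S$ into at most $C$ regular sets. Color each word by the set that contains its representative. ∎

### 4.2 Pieces and Certificates

Fix an equivalence $\sim$ on $\Sigma^\omega$, accepted by an automaton $\mathcal A$ with $N$ states. We assume that $\mathcal A$ is the disjoint union of an automaton and its mirror image, so every argument about tape 1 also applies to tape 2. Fix also an automaton for an ω-rational relation $R$.

Choose a computable sequence of morphisms $\eta_k:\Sigma^*\to M_k$ to finite monoids, each refining the previous one. We require that $\eta_0$ respects $\mathcal A$ and that every regular language is recognized by some $\eta_k$.

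**Pieces.** A *piece of level $k$* consists of a state $r$ of the automaton for $R$ and, for each *side* $i\in\{1,2\}$, elements $s_i,e_i\in M_k$ with $e_ie_i=e_i$ and $s_ie_i=s_i$. It determines the following sets:

- $S^i=\eta_k^{-1}(s_i)$ and $D^i=\eta_k^{-1}(e_i)$;
- $U$, the labels in $S^1\times S^2$ of initial paths to $r$;
- $V$, the labels in $D^1\times D^2$ of accepting loops at $r$.

We require $U$ and $V$ to be nonempty. Note that $UV\subseteq U$ and $VV\subseteq V$. By Ramsey's theorem, as in [6], $R$ is the union of the sets $UV^\omega$ over the pieces of any one level. Each piece of level $k+1$ refines a piece of level $k$, so the pieces form a finitely branching forest.

A *certificate* for a piece is finite data from which $UV^\omega\subseteq{\sim}$ follows, using only that $\sim$ is an equivalence and finitely many decidable tests. The tests are existence of paths, inclusions of regular languages, and (F3). There are two formats, specified in the proofs of Lemmas 4 and 9.

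Up to and including Lemma 9 we assume

> **(L)** every pair of lassos in $R$ belongs to $\sim$.

We fix an infinite branch of the forest, with sets $S^i_k,D^i_k,U_k,V_k$ that decrease with $k$. Our goal is to find a piece on this branch that has a certificate.

**Blocks.** A *block* of side $i$ is a word in $D^i_0$. A *structured word* of side $i$ is a word in $S_0^i(D_0^i)^\omega$ together with such a factorization. A pair $(q,q')$ of states of $\mathcal A$ is *recurrent* for side $i$ if

- some word of $S_0^i$ leads from an initial state to $q$,
- some block leads from $q$ to $q'$, and
- some block leads from $q'$ to $q$ along an accepting path.

Since $\eta_0$ respects $\mathcal A$, each "some" can be replaced by "every". Consider an accepting run with a structured word on tape 1. From some time on, the states at any two distinct block boundaries form a recurrent pair. We call this the *late part* of the run. If both tapes hold structured words, we take the part that is late for both.

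For blocks of the same side, write $y\approx y'$ if $y=y'$, or if $(y,w)$ and $(y',w)$ both label paths from $q$ to $q'$, for some word $w$ and some recurrent pair $(q,q')$.

**Lemma 2.** *Replacing every block of a structured word by an $\approx$-related block gives an equivalent word.*

*Proof.* Group the indices of the changed blocks by their parity and their recurrent pair $(q,q')$. We treat the finitely many groups one after another. For one group, read the word up to its first block so as to reach $q$. Read the blocks of the group from $q$ to $q'$, and the gaps between them along accepting paths from $q'$ to $q$. If the group is finite, keep alternating between the two states afterwards. In this way the old and the new word are accepted against the same word on tape 2. ∎

### 4.3 Flat Branches

For a state $q$ and a nonempty word $l$, let $\Lambda(q,l)$ be the regular set of words $y$ such that $(y,l^n)$ labels a loop at $q$ for some $n\ge0$. We call such an $n$ a *weight* of $y$. If one block has weight $0$, then all blocks of its side do.

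Side $i$ is *flat* if $D^i_k\subseteq\Lambda(q,l)$ for some $k$, $l$ and $q$ such that $(q,q)$ is recurrent for side $i$.

**Lemma 3.** *For every nonempty word $z$ there is a level $k$ with the following property. Suppose a path reads $y^n$ on tape 1, where $y\in D_k^i$ and $n\ge N|z|$, and reads a factor of $z^\omega$ on tape 2. Then $D^i_k\subseteq\Lambda(q,l)$ for a conjugate $l$ of $z$ and a state $q$ visited at two distinct boundaries of copies of $y$. In particular, side $i$ is flat if these copies are blocks in the late part of a run.*

*Proof.* Choose $k$ so that $\eta_k$ recognizes these finitely many sets $\Lambda(q,l)$. Two boundaries have the same state and the same offset in $z$. So a power of $y$, which lies in $D^i_k$, belongs to one of the sets. ∎

**Lemma 4.** *If a side is flat, then some piece of the branch has a certificate.*

*Proof.* Let $k,q,l$ witness that side $i$ is flat. Let $z,y^{(1)},y^{(2)},\ldots\in D^i_k$. Choose weights for these words, all zero if possible and otherwise all positive. Every infinite set of indices has an infinite subset $n_0<n_1<\cdots$ at which the partial sums of the weights are congruent modulo the weight of $z$. The product of the blocks between two consecutive such indices shares a weight with a positive power of $z$, so it is $\approx$-related to that power. By Lemma 2,

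$$x\,y^{(1)}y^{(2)}\cdots\ \sim\ x\,y^{(1)}\cdots y^{(n_0)}z^\omega\qquad(x\in S^i_0).\tag{1}$$

Let $i'$ be the other side. Take $x\in U_{k'}$ and $y\in V_{k'}$, where $k'\ge k$ is at least the level that Lemma 3 gives for $z$. By (L) and (1), $x_{i'}y_{i'}^\omega\sim x_iy_i^{n_0}z^\omega$. Lemma 3 shows that side $i'$ is flat too.

Increase $k$ so that it serves both sides, and now fix $z\in V_k$. Apply (1) to both components with common indices. Every pair in $U_kV_k^\omega$ is then componentwise equivalent to a pair $xz^\omega$ with $x\in U_k$. It therefore suffices that $x_1z_1^\omega\sim x_2z_2^\omega$ for all $x\in U_k$, and this holds by (L).

This last condition is decidable. Relate $u\,i$ and $v\,j$ in $\Sigma^*\{1,2\}$ when $uz_i^\omega\sim vz_j^\omega$. This equivalence is rational: an automaton simulates a periodic tail in its state, and once both finite words are consumed, acceptance depends only on that state. Now use Proposition 1 and (F3). The certificate consists of the two flatness witnesses and $z$. ∎

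From now on we assume that neither side is flat. Lemmas 5–8 are proved in Appendix B.

### 4.4 The Bridge Construction

We first find two blocks that the automaton cannot confuse. Long powers of them act like the phases of [1] and force the two heads to move together.

**Lemma 5.** *For every $k$ there are* markers *$a,b\in V_k$ and a number $K\ge1$ with the following properties. Consider an accepting run on two structured words, each of either side. On each tape, let $a$ and $b$ denote the components for the side of that tape.*

1. *The late part has no $K$ consecutive transitions during which one head stays in a sequence of blocks $a$ or in a sequence of blocks $b$, while the other head rests or stays in a sequence of blocks of the other kind.*
2. *Let the tapes hold $x(a^nwb^n)^\omega$ and $x'(a^nw'b^n)^\omega$. Suppose that each of $w,w'$ is empty or of the form $b^Kya^K$ with $y$ a block, and that $n>K(|w|+|w'|+2)$. Call the end of $a^n$ an* entry *and the start of $b^n$ an* exit*. Then the heads eventually traverse the periods in pairs. For each pair and each head, there is a configuration in which this head is at its entry and the other is at distance less than $K$ from its own entry. The same holds for exits.*

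Let $\approx^*$ be the transitive closure of $\approx$.

**Lemma 6.** *On the blocks of side 1, $\approx^*$ is a finite power of $\approx$. Hence it is a rational equivalence.*

A *bridge* translates prefixes from one side to the other, so that all tails of a piece become equivalent.

**Lemma 7.** *For every $j$ there are a level $k\ge j$, an ordering $(i,i')$ of the sides, and a rational function $\phi:S^i_k\to S^{i'}_j$ such that*

$$x\beta_i\sim\phi(x)\beta_{i'}\qquad\text{for all }x\in S^i_k\text{ and }\beta\in V_k^\omega.$$

*This property follows from finitely many decidable tests on finite data.*

### 4.5 The Prefix Construction

It remains to compare the translated prefix with the actual one. Fix a side $i$, and let $B_k$ be the set of $i$-th components of $V_k$. For $x,x'\in S^i_0$, define

$$x\simeq_kx'\quad\text{iff}\quad xyz^\omega\sim x'yz^\omega\ \text{ for all }y,z\in B_k.$$

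These equivalences grow with $k$. The next lemma bounds their growth independently of $k$.

**Lemma 8.** *For each side $i$ there are a level $j$, a number $C$, and a reflexive and symmetric rational relation $G$ on $S^i_0$ with the following properties.*

1. *If $xGx'$, then $x\beta\sim x'\beta$ for all $\beta\in(D^i_j)^\omega$. This follows from finitely many decidable tests on finite data.*
2. *For every $k$, among any $C+1$ words of a $\simeq_k$-class, two are related by $G$.*

### 4.6 The Decision Procedure

**Lemma 9.** *If neither side is flat, then some piece of the branch has a certificate.*

*Proof.* One ordering of the sides occurs in Lemma 7 for infinitely many $j$, and hence serves every $j$. By symmetry, let it be $(1,2)$. Let $j_0,C,G$ be given by Lemma 8 for side 2.

For $r=0,\dots,C$ we proceed as follows. Take a bridge $\phi_r:S^1_{k_r}\to S^2_{j_r}$ with $k_r\ge j_r$. Let $H_r$ be the symmetric closure of

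$$G\cup\{(x_2,\phi_r(x_1)):x\in U_{k_r}\}.$$

For $x\in U_{k_r}$ and $\beta=yz^\omega$ with $y,z\in V_{k_r}$, assumption (L) gives $x_2\beta_2\sim x_1\beta_1\sim\phi_r(x_1)\beta_2$. Thus $H_r\subseteq{\simeq_{k_r}}$, and Lemma 1 yields a coloring $\chi_r$ for $G\subseteq H_r$. Choose $j_{r+1}\ge k_r$ so that $\eta_{j_{r+1}}$ recognizes the color classes and their preimages under $\phi_r$.

Put $k=j_{C+1}$ and take any $x\in U_k$. The $C+1$ words $\phi_r(x_1)$ are all $\simeq_k$-equivalent to $x_2$. By Lemma 8, there are $r<r'$ with $\phi_r(x_1)\mathrel G\phi_{r'}(x_1)$. Both $\phi_{r'}(x_1)$ and $x_2$ lie in $S^2_{j_{r'}}$, on which $\chi_r$ is constant. Hence

$$\chi_r(\phi_r(x_1))=\chi_r(\phi_{r'}(x_1))=\chi_r(x_2).$$

The two outer terms are constant on $U_k$, so they agree for every $x\in U_k$. Since $\phi_r(x_1)$ and $x_2$ are related by $H_r$, they are then related by $G^*$. For all $x\in U_k$ and $\beta\in V_k^\omega$ we obtain

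$$x_1\beta_1\sim\phi_r(x_1)\beta_2\sim x_2\beta_2.$$

The certificate consists of the data for $\phi_r$ and $G$, the number $C$, and a regular cross-section of $G^*$. One tests that restricting the range of $G^{2C}$ to this set gives a function $\kappa$, and that $\kappa(\phi_r(x_1))$ and $\kappa(x_2)$ are defined and equal for all $x\in U_k$. ∎

**Theorem 1.** *Let $R$ be an ω-rational relation and $\sim$ an ω-rational equivalence on $\Sigma^\omega$. Then $R\subseteq{\sim}$ if and only if every pair of lassos in $R$ belongs to $\sim$. Given automata for $R$ and $\sim$, the inclusion is decidable.*

*Proof.* Assume (L). By Lemmas 4 and 9, every infinite branch contains a piece with a certificate. By König's lemma, there is a level at which every piece refines a certified piece. The pieces of that level cover $R$, so $R\subseteq{\sim}$.

The algorithm runs two searches in parallel. One looks for a pair of lassos in $R\setminus{\sim}$. The other looks for such a level and its certificates. Exactly one search succeeds. ∎

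In particular, equality of two ω-rational equivalences is decidable, and they are equal as soon as they agree on lassos.

**Corollary 1.** *Theorem 1 also holds with any difunctional ω-rational relation $F$ in place of $\sim$.*

*Proof.* Using fresh letters $1,2$, let $T=\{(1u,2v),(2v,1u):uFv\}$. Difunctionality gives $T^3\subseteq T$, so $T\cup T^2$ is an equivalence on its ω-regular domain. Add all remaining words as one further class. The resulting ω-rational equivalence relates $1u$ to $2v$ exactly when $uFv$. Apply Theorem 1 to $\{(1u,2v):(u,v)\in R\}$. ∎

Together with Section 3.1, this gives the model-checking result.

**Theorem 2.** *There is an algorithm that, given a finite Kripke structure $\mathcal K$ and relational formulas $\varphi_{in},\varphi_{out}$ such that $\varphi_{out}$ is an observer for $\mathcal K$, decides whether*

$$\mathcal K\models\forall\pi.\forall\pi'.\ \varphi_{in}\rightarrow\varphi_{out}.$$

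*If the formula fails, the algorithm returns two lasso traces that violate it.*

## 5 Undecidability and Lower-Bound Complexity

**Theorem 3.** *The problem of Theorem 2 is undecidable if $[\![\varphi_{out}]\!]$ is only promised to be transitive, or only promised to be symmetric. With either weaker promise, the inclusion problem of Theorem 1 is $\Pi^1_2$-hard. For equivalences, it is PSPACE-hard.*

*Proof.* It is undecidable whether $\mathcal K\models\forall\pi.\forall\pi'.\mathsf E\psi$ [1]. Take two copies of $\mathcal K$ and mark the first by a fresh proposition $m$. Let $\varphi_{in}=\mathsf E(m_\pi\wedge\neg m_{\pi'})$ and $\varphi_{out}=\mathsf E(m_\pi\wedge\neg m_{\pi'}\wedge\psi)$. The implication holds exactly when the original formula does. The relation $[\![\varphi_{out}]\!]$ is vacuously transitive. Adding the mirrored disjunct makes it symmetric and does not change the answer.

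The same tagging reduces universality of ω-rational relations, which is $\Pi^1_2$-complete [10], to inclusion. Finally, let $|\Sigma|\ge2$ and let $L$ be accepted by a Büchi automaton. The equivalence $(L\times L)\cup\mathrm{Id}$ contains all pairs exactly when $L=\Sigma^\omega$, which is PSPACE-hard to decide [23]. ∎

Symmetry and transitivity are themselves undecidable for rational relations [17]. The promise must therefore be established separately, as in Section 3.2.

## 6 Related Work

Decidability for asynchronous hyperproperties has mainly been obtained in two ways.

- The first restricts the formula. Examples are the admissible formulas of [1], the fragments for which the games of Beutner and Finkbeiner are complete [2], and simple stuttering HyperLTL [4].
- The second restricts the executions or their alignment. Gutsfeld et al. [14] bound the distance between the heads or the number of switches between them. Hsu et al. [15] treat terminating systems.

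Our hypothesis concerns only the relation that the conclusion defines. It is incomparable with these fragments, since some of them allow arbitrary quantifier alternation.

In automata theory, inclusion of one synchronous relation in another is decidable by Büchi's theorem [6]. Inclusion in the kernel of an ω-rational function is decidable because functionality is [12]. To our knowledge, these are the closest earlier results, and neither covers eventual observers. Determinism is no substitute for our hypothesis: equality of deterministic ω-rational relations is undecidable [3, 19].

On finite words, Johnson [16] found regular cross-sections for deterministic equivalences and some other classes, and reduced the general question to equivalences with finite classes. Appendix A starts from his reduction and ends with the classical lexicographic construction. Fournier and Lhote [11] list the corresponding kernel question as open, and use finite-index arguments related to Lemma 1.

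Exchanging Ramsey factors and then applying transitivity is familiar from synchronous equivalences on infinite words [18]. The word-equation step in the proof of Lemma 7 is in the spirit of test sets for finite-valued transducers [9], and its counting is the Schwartz–Zippel argument.

## 7 Conclusion

We have shown that asynchronous noninterference of finite-state systems is decidable on infinite traces whenever the premise is ω-rational and the observer is an ω-rational equivalence. Violations always have lasso witnesses. Open problems include the exact complexity, a bound on the size of these witnesses, and conclusions that are disjunctions of observers.

## References

1. J. Baumeister, N. Coenen, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. A temporal logic for asynchronous hyperproperties. CAV 2021.
2. R. Beutner, B. Finkbeiner. Verifying asynchronous hyperproperties in reactive systems. OOPSLA 2025.
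3. S. Böhm, S. Göller, S. Halfon, P. Hofman. On Büchi one-counter automata. STACS 2017.
4. L. Bozzelli, A. Peron, C. Sánchez. Asynchronous extensions of HyperLTL. LICS 2021.
5. L. Bozzelli, A. Peron, C. Sánchez. Expressiveness and decidability of temporal logics for asynchronous hyperproperties. CONCUR 2022.
6. J. R. Büchi. On a decision method in restricted second order arithmetic. Logic, Methodology and Philosophy of Science, 1962.
7. M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe, C. Sánchez. Temporal logics for hyperproperties. POST 2014.
8. M. R. Clarkson, F. B. Schneider. Hyperproperties. J. Comput. Secur. 18, 2010.
9. K. Culik II, J. Karhumäki. The equivalence of finite valued transducers (on HDT0L languages) is decidable. Theor. Comput. Sci. 47, 1986.
10. O. Finkel. Highly undecidable problems for infinite computations. RAIRO Theor. Inform. Appl. 43, 2009.
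11. P. Fournier, N. Lhote. Equivalence kernels of sequential functions and sequential observation synthesis. arXiv:1910.06019, 2019.
12. F. Gire. Two decidability problems for infinite words. Inf. Process. Lett. 22, 1986.
13. J. A. Goguen, J. Meseguer. Security policies and security models. IEEE S&P 1982.
14. J. O. Gutsfeld, M. Müller-Olm, C. Ohrem. Automata and fixpoints for asynchronous hyperproperties. POPL 2021.
15. T.-H. Hsu, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. Bounded model checking for asynchronous hyperproperties. TACAS 2023.
16. J. H. Johnson. Do rational equivalence relations have regular cross-sections? ICALP 1985.
17. J. H. Johnson. Rational equivalence relations. Theor. Comput. Sci. 47, 1986.
18. Ł. Kaiser, S. Rubin, V. Bárány. Cardinality and counting quantifiers on omega-automatic structures. STACS 2008.
19. C. Löding, C. Spinrath. Decision problems for subclasses of rational relations over finite and infinite words. Discrete Math. Theor. Comput. Sci. 21, 2019.
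20. G. Regaud, M. Zimmermann. The complexity of asynchronous HyperLTL. arXiv:2606.06091, 2026.
21. J. Sakarovitch. *Elements of Automata Theory*. Cambridge University Press, 2009.
22. M. P. Schützenberger. Sur les relations rationnelles. Automata Theory and Formal Languages, LNCS 33, 1975.
23. A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. Theor. Comput. Sci. 49, 1987.

## A Full Proof of Proposition 1

Let $\equiv$ be a rational equivalence. Write $\|u\|=|u|+1$.

**Finite classes** [16]. Take an automaton for $\equiv$ with $n$ states. Remove from the domain every word that appears on tape 1 of an accepting run with $n$ consecutive tape-1 transitions. The removed set is regular. It contains no shortest word of a class, since a loop could be cut out. If $u$ remains and $u\equiv v$, then $\|u\|\le n\|v\|$. We may therefore assume that all classes are finite.

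Now no automaton accepting a subset of $\equiv$ has a one-tape loop on an accepting run. If it has $n$ states, every subpath of an accepting run, with label $(u,v)$, satisfies

$$\|u\|\le n\|v\|\quad\text{and}\quad\|v\|\le n\|u\|.\tag{2}$$

In this appendix, $\mathcal A$ is an automaton for $\equiv$ that has $N$ states and contains its own mirror image.

**Claim A.** *Let $w$ be shortest in its class. If accepting runs on $(xu,w)$ and $(xu',w)$ are in the same state with head 1 at the end of $x$, then head 2 is at the same position in both. The same holds at the start of a common suffix. Consequently, among $N^2+1$ equivalent words $xu_ry$, two have values $\|u_r\|$ within a factor $N^2$ of each other.*

*Proof.* Suppose the positions are $t<t'$. Follow the run with position $t$ up to this point, and then the other run. This shows that $w[0,t)\,w[t'..]$ belongs to the class, contradicting minimality.

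For the consequence, two runs against $w$ have the same states at both ends of $u_r$. They read the same factor of $w$ in between, and (2) applies twice. ∎

**Claim B.** *For every automaton $\mathcal B$ accepting a subset of $\equiv$, the distance between the heads is bounded over all accepting runs on pairs $(w,w)$.*

*Proof.* Let $\mathcal B$ have $n$ states. Consider head positions $(i,j)$ on such a run, where by symmetry $i<j$. Go back to a time when head 2 was at $i$, and repeat this step until the two positions coincide. We obtain $t_0<\dots<t_m$ with $(t_{m-1},t_m)=(i,j)$, such that the run passes through $(t_0,t_0)$ and through each $(t_a,t_{a+1})$, say in state $q_a$. Put $d_a=t_{a+1}-t_a+1$. By (2), $d_0\le n$ and $d_{a+1}\le nd_a$.

Let $k$ be large in terms of $n$ and $N$, as specified below. Consider the thresholds $n(kn^k)^s$ for $0\le s\le n^k$. Suppose that $d_{m-1}$ exceeds $n^k$ times the largest one. For each threshold $\theta$, take the last index $a$ with $d_a\le\theta$. It satisfies $a+k<m-1$. Two thresholds $\theta'<\theta$, with indices $c$ and $a$, have $q_{c+r}=q_{a+r}$ for all $r<k$. Define

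$$W_r=w[0,t_{a+r})\,w[t_{c+r}..]\qquad(0\le r\le k).$$

Splicing the run at the equal states shows that $\mathcal B$ accepts $(W_r,W_{r+1})$. So all $W_r$ are equivalent. They have the form $xu_ry$, with $x=w[0,t_a)$, $y=w[t_{c+k}..]$ and

$$u_r=w[t_a,t_{a+r})\,w[t_{c+r},t_{c+k}).$$

The second factor is shorter than $kn^k\theta'\le\theta$. Let $\ell_r$ be the length of the first factor. Then $\ell_2\le(n+1)\theta$, and for $r\ge2$ we have

$$\ell_r\ge(r-1)\theta,\qquad\ell_{r+1}\le2n\ell_r,\qquad\ell_r\le\|u_r\|\le2\ell_r.$$

Thus $\ell_r$ grows by a total factor of at least $(k-1)/(n+1)$, in steps of factor at most $2n$. For large $k$, we can select $N^2+1$ values whose successive ratios exceed $2N^2$. This contradicts Claim A. ∎

**Claim C.** *There are a morphism $h$ to a finite monoid and a bound with the following property. On every accepting run of $\mathcal A$ on $(xu,xv)$ with $h(u)=h(v)$, the distance between the heads obeys the bound while both heads are within $x$.*

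*Proof.* For states $r_1,\dots,r_m$ with $m\le N$, let $Y(r_1,\dots,r_m)$ be the set of words $y_0$ for which there are $y_1,\dots,y_m$ such that each $(y_{s-1},y_s)$ is accepted from $r_s$. Let $h$ recognize these regular sets.

Consider head positions $(p_0,p_1)$, where by symmetry $|x|\ge p_0\ge p_1$. Going backwards, choose $p_1\ge p_2\ge\dots\ge p_N$ such that the run passes through $(p_a,p_{a+1})$, say in state $q_a$. By (2), it suffices to bound $p_{N-1}-p_N$.

The pair $(x[p_a..]u,\ x[p_{a+1}..]v)$ is accepted from $q_a$, and $h(u)=h(v)$. Downward induction therefore gives $x[p_a..]u\in Y(q_a,\dots,q_{N-1})$. Take witnesses $y_0,\dots,y_N$ for $a=0$, and put $w_a=x[0,p_a)\,y_a$. Each pair $(w_a,w_{a+1})$ has an accepting run through all $(p_c,p_{c+1})$ with $a\le c<N$.

The $N+1$ words $w_a$ are equivalent and share the prefix $x[0,p_N)$. Let $w$ be shortest in their class. By Claim A, for some $a<b$, runs on $(w_a,w)$ and $(w_b,w)$ pass through the same positions $(p_N,t)$. Compose the runs along

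$$w_a,\ w_{a+1},\ \dots,\ w_b,\ w,\ w_a.$$

We obtain a run on $(w_a,w_a)$ through $(p_{N-b+a},p_N)$, in the product of at most $N+2$ copies of $\mathcal A$. Removing silent transitions preserves the head positions. Claim B, applied to these finitely many products, bounds $p_{N-b+a}-p_N\ge p_{N-1}-p_N$. ∎

**The cross-section.** Encode a word $w$ by the sequence of pairs $(h(w[i..]),w(i))$ for $0\le i\le|w|$, where $w(|w|)$ is an end symbol. In each finite class, select the word with the lexicographically least code.

A word is not selected exactly when an equivalent word has a smaller code. A difference in the first pair is a regular condition on each tape. Otherwise the two words are $xu$ and $xv$, where the codes of $u$ and $v$ agree in their first pair and differ in their second. Then $h(u)=h(v)$. By Claim C, an automaton simulating $\mathcal A$ can check the common prefix $x$ with a bounded buffer. The conditions on $u$ and $v$ are again regular. So the unselected words form a regular set, and the selected words do too. ∎

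## B Full Decidability Proofs

We use the notation of Section 4. We assume (L) and that neither side is flat.

### B.1 Markers (Lemma 5)

Take any $a\in V_k$. Take $b\in V_{k'}$, where $k'\ge k$ is at least the levels that Lemma 3 gives for $a_1$ and $a_2$.

In the late part, a head cannot cross $N$ blocks $a$ while the other rests. Otherwise a block would have weight $0$, and its side would be flat. By Lemma 3, a head also cannot cross $N\max(|a_1|,|a_2|)$ blocks $b$ while the other reads a possibly empty factor of $a^\omega$. These two bounds give a number $K$ satisfying part 1.

For part 2, call the displayed factors $a^n$ and $b^n$ *phases*, including their endpoints. While one head crosses a whole phase, the other cannot remain within a phase of the opposite kind and the adjacent $w$ or $w'$. By part 1, that would allow fewer than $K(|w|+|w'|+2)$ moves of the first head.

Hence at some late time both heads are in $a$-phases. Consider the first head to finish its next $b$-phase. While it crosses that phase, the other head must be in its own next $b$-phase at some time. The same argument leads to the next two $a$-phases, and so on. This pairs the periods.

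Start from a time when both heads are in paired $a$-phases, and let one head reach its entry. Both entries are followed by $b^K$. If the other head is still before its entry, part 1 forces it to arrive within fewer than $K$ transitions. If it is past its entry, it has been reading $b^K$ while the first head was in an $a$-phase, so it has read fewer than $K$ letters. Both exits are preceded by $a^K$, so the same argument applies to them with time reversed. ∎

### B.2 Equivalence of Blocks (Lemma 6)

All words here belong to side 1. Fix markers for level $0$ and a word $x\in S^1_0$. Let $X$ be a finite subset of an $\approx^*$-class, and let $y_0$ be a shortest word of that class. For large $n$ put

$$W_y=x(a^nb^Kya^Kb^n)^\omega.$$

By repeated use of Lemma 2, $W_y\sim W_{y_0}$ for each $y\in X$. Choose an accepting run for each of these pairs, and a late pair of periods in it.

Head 2 cannot make $N|M_0|$ consecutive moves inside $y_0$. Otherwise the state and the $\eta_0$-image of the prefix of $y_0$ would repeat together. Cutting out this loop would give a shorter block that is $\approx$-related to $y_0$. Together with Lemma 5(1), this bounds the number of consecutive moves of head 2, independently of $X$ and $n$.

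Head 1 makes $K|b|$ moves between its entry and the start of $y$, and $K|a|$ moves between the end of $y$ and its exit. So by Lemma 5(2), head 2 is at bounded distance from its entry when head 1 starts $y$. Likewise, it is at bounded distance from its exit when head 1 ends $y$.

Record these two offsets and the two states, which form a recurrent pair. The number of records has a bound $C$ independent of $X$. Two blocks with the same record are read against the same word, so they are $\approx$-related. Lemma 1 applies with $G=H={\approx}$. ∎

### B.3 The Bridge Construction (Lemma 7)

**An auxiliary automaton.** Let $\kappa$ be a canonical function for $\approx^*$ on $D^1_0$. Let $f$ be a state such that $(f,f)$ is recurrent for side 1. Define $\kappa_f(w)=\kappa(y)$ whenever $y\in D^1_0$ and $(y,w)$ labels an accepting loop at $f$. Any two such $y$ are $\approx$-related, so $\kappa_f$ is a rational function. Take automata $\mathcal T$ and $\mathcal T_f$ for $\kappa$ and $\kappa_f$. We call their second tapes *outputs*.

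The Büchi automaton $\mathcal B$, which may have silent transitions, works as follows. It simulates $\mathcal A$ until it has read a word of $S^1_0$ on tape 1 and reached such a state $f$. It then performs infinitely many *rounds*. In a round, it runs $\mathcal T$ on tape 1 and $\mathcal T_f$ on tape 2, matching their outputs letter by letter. When both are in final states, it may start a new round by an accepting transition. By Lemmas 2 and 6, $\mathcal B$ accepts a subset of $\sim$.

Given $j$, choose $k\ge j$ so that $\eta_k$ respects $\mathcal B$, $\mathcal T$ and all $\mathcal T_f$. We also require $\eta_k$ to recognize the following regular sets, one for each state $F$ of $\mathcal B$, each $t\in M_j$ and each tape:

> (∗) the words read on that tape by an initial path to $F$ that reads a word of $\eta_j^{-1}(t)$ on the other tape.

**Finitely many equations.** Fix $x\in U_k$ and markers $a,b\in V_k$. For $y\in V_k$ and large $n$, the pair $x(a^nb^Kya^Kb^n)^\omega$ belongs to $\sim$ by (L). Take an accepting run. In each late pair of periods, choose configurations with head 1 at its entry and at its exit, as in Lemma 5. The *kind* of such a configuration consists of its state and the offset of head 2. There are finitely many kinds, independently of $y$ and $n$.

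Choose an entry whose kind occurs infinitely often, and let $f$ be its state. Follow the run to the next exit, then through an accepting transition, and then to another entry of the same kind. This gives an initial path to $f$, with some label $x'$, and an accepting loop at $f$ labeled $(uy_1u',\,vy_2v')$, where

$$x'_1\in S^1_k,\qquad u,u'\in D^1_k,\qquad x'_2v\in S^2_k,\qquad v'v\in D^2_k.\tag{3}$$

The paths before the entry and after the exit can be fixed once for each pair of kinds that occurs. So there are finitely many tuples $(f,x',u,u',v,v')$ satisfying (3) such that every $y\in V_k$ satisfies, for one of them,

$$\kappa(uy_1u')=\kappa_f(vy_2v').\tag{4}$$

Fix $z\in V_k$, and replace $u,u',v,v'$ by $uz_1,z_1u',vz_2,z_2v'$. Then (3) still holds, and the equations (4) cover the monoid $V_k\cup\{(\varepsilon,\varepsilon)\}$. Discard the tuples whose equation has no solution.

For a remaining tuple, $\mathcal T$ accepts the input $uz_1^nu'$ for all $n$. For large $n$, some state $p$ repeats between copies of $z_1$. Since $\eta_k$ respects $\mathcal T$, the word $u$ leads from an initial state to $p$, the word $u'$ leads from $p$ to a final state, and every word of $D^1_k$ leads from $p$ to $p$. The same holds for $\mathcal T_f$, with $v,v',D^2_k$ and a state $p'$. So (4) takes the form

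$$\alpha\,\theta(y)\,\alpha'=\gamma\,\theta'(y)\,\gamma',\tag{5}$$

where $\theta(y)$ and $\theta'(y)$ are the outputs of the loops at $p$ and $p'$. Because both automata compute functions, $\theta$ and $\theta'$ are well-defined morphisms.

**One equation suffices.** Consider (5) for the elements $y'y^ny''$, with $n\ge0$. In the free group it reads $g\,\theta(y)^ng'=h\,\theta'(y)^nh'$. If it holds for two values of $n$, then $g\theta(y)g^{-1}$ and $h\theta'(y)h^{-1}$ have the same $d$-th power for some $d>0$. Roots in free groups are unique, so these elements are equal. The equation then holds for every $n$.

Suppose there are $m$ equations and that, for each $t$, some $y^{(t)}$ violates the $t$-th one. Consider the products $(y^{(1)})^{n_1}\cdots(y^{(m)})^{n_m}$ over the grid $\{0,\dots,L-1\}^m$, with $L>m^2$. Each equation defines a proper subset of the grid. Every axis-parallel line lies in this subset or meets it at most once.

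Such a subset has density at most $m/L$. Indeed, at most one slice with fixed last coordinate is full, and induction applies to the other slices. So the $m$ subsets do not cover the grid, which is a contradiction. We fix a tuple for which (5) holds on the whole monoid.

**Loop outputs are nonempty.** Suppose a word of $D^1_k$ has a loop at $p$ with empty output. Then every $w\in D^1_k$ does, so $uw^nu'\approx^*uu'$ for all $n$. By Lemma 2,

$$x_1(uw^nu')^\omega\sim x_1(uu')^\omega.$$

Take $w\in D^1_{k'}$ with $k'$ and $n$ large. Lemma 3 for the word $uu'$ makes side 1 flat, which is a contradiction. Hence $\theta(y)\ne\varepsilon$ for all $y\in V_k$. By (5), also $|\theta'(y)|=|\theta(y)|$.

**An infinite path.** Since $\alpha\alpha'=\gamma\gamma'$, one of $\alpha,\gamma$ is a prefix of the other. Suppose $\alpha$ is a prefix of $\gamma$. The other case is symmetric and yields a bridge from side 2 to side 1.

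In $\mathcal B$, read $x'$ and start a round. Run $\mathcal T$ on $u$ up to $p$. Run $\mathcal T_f$ along its path on $v$ until it has output $\alpha$. Let $F$ be the state reached, and let $c$ be the unread suffix of $v$.

Let $\beta=y^{(1)}y^{(2)}\cdots\in V_k^\omega$. Continue $\mathcal T$ by its loops at $p$. Continue $\mathcal T_f$ by $c$ and then by its loops at $p'$. By (5), the two outputs are the same infinite word. So $\mathcal B$ has an infinite path $\rho$ from $F$ labeled $(\beta_1,c\beta_2)$.

This path never finishes its round. However, by (5), each finite prefix of $\rho$ can be extended to finish the round: read up to some $y^{(n)}$, and then read $(u',v')$. We can then start a new round, return to $F$, and repeat the prefix. By (3), a state of $\rho$ at a block boundary of tape $i$ therefore has an accepting loop that reads a word of $D^i_k$ on tape $i$. Since $\eta_k$ respects $\mathcal B$, it has such a loop for every word of $D^i_k$.

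**From the path to equivalence.** Precede $\rho$ by any initial path to $F$, and let $(W_1,W_2)$ be the resulting label. Choose disjoint segments $I_1,J_1,I_2,J_2,\dots$ of $\rho$. Each $I_n$ is a loop between distinct block boundaries of tape 1, and each $J_n$ is a loop between distinct block boundaries of tape 2.

Each $I_n$ can be replaced by an accepting loop with the same label on tape 1, and each $J_n$ by an accepting loop with the same label on tape 2.

- Replacing all $I_n$ gives an accepting run on a pair $(W_1,W_2')$.
- Replacing all $J_n$ gives an accepting run on a pair $(W_1',W_2)$.
- Making both replacements gives an accepting run on $(W_1',W_2')$.

Therefore $W_1\sim W_2'\sim W_1'\sim W_2$.

**The bridge.** Consider the rational relation of all pairs $(w,w'c)$ such that $(w,w')$ labels an initial path to $F$ and $w'c\in S^2_j$. We have shown that $w\beta_1\sim w'c\beta_2$ for all these pairs and all $\beta\in V_k^\omega$. The relation contains $(x'_1u,\,x'_2v)$. By (∗), its domain therefore contains $S^1_k$, and (F2) gives $\phi$.

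The finite data are $\kappa$, the power of $\approx$ that contains it, the automata, the tuple, and the paths to and from $p$ and $p'$. The tests are functionality, the conditions on $\eta_k$, condition (3), equation (4) on the monoid, and the existence of the loops with nonempty outputs. All of them are decidable. ∎

### B.4 The Prefix Construction (Lemma 8)

We omit the side $i$ from the notation. For $x,x'\in S_0$, write $xG_0x'$ if $x=x'$, or if $(x,w)$ and $(x',w)$ label initial paths of $\mathcal A$ to a common state that accepts some word of $D_0^\omega$ on tape 1. Such a state accepts every word of $D_0^\omega$ on tape 1. So $G_0$ is rational and satisfies part 1 with $j=0$.

If $G_0$ also satisfies part 2 with $C=N$, we are done. Otherwise, for some $k$, there is a set $X$ of $N+1$ words in one $\simeq_k$-class, no two of which are related by $G_0$. Fix $x\in X$.

Call blocks $y,y'$ *exchangeable* if $uy\beta\sim uy'\beta$ for all $u\in S_0$ and $\beta\in D_0^\omega$. This is a congruence on $D_0$. A sufficient condition is that $(y,w)$ and $(y',w)$ label paths from $q$ to $q'$, where $q$ is reachable on a word of $S_0$ and $q'$ accepts a word of $D_0^\omega$. Steps 1–4 show that, for some $j$, all words of $D_j$ are exchangeable.

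**Step 1: boundedly many classes.** Put $T=N\max_{x'\in X}(|x'|+1)$. Let $y,z\in B_k$ and $W\sim xyz^\omega$. We claim that a nonempty factor within the first $T$ letters of $W$ can be deleted without leaving the class.

For each $x'\in X$, take an accepting run on $(x'yz^\omega,W)$. If one of them makes $N$ consecutive tape-2 moves before finishing $x'$, delete a loop from the first such stretch. Otherwise every run finishes $x'$ with head 2 at a position at most $T$. Two runs are then in the same state. Their positions differ, because their words are not related by $G_0$. Follow the run with the smaller position and continue with the other. This gives the deletion.

Repeating the deletion yields $xyz^\omega\sim wz^\omega$ with $|w|\le T$. So for each $z\in B_k$, the words $xyz^\omega$ with $y\in B_k$ lie in at most $T'$ classes, where $T'$ is independent of $z$.

**Step 2: weights.** Fix $z\in B_k$. Let $k'\ge k$ be at least the level that Lemma 3 gives for $z$, and let $y\in B_{k'}$. For one word $w$, we have $xy^nz^\omega\sim wz^\omega$ for infinitely many $n$. For large $n$, a long stretch of copies of $y$ is read against a possibly empty factor of $z^\omega$. Lemma 3 gives $D_{k'}\subseteq\Lambda(q,l)$, for a state $q$ that is reachable on $S_0$ and accepts $D_0^\omega$.

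Words with a common weight are exchangeable. If some block has weight $0$, then all blocks are exchangeable. So assume that all weights are positive.

**Step 3: an exchange that changes weight.** Take markers $a,b\in B_{k'}$. Let $n$ be large, and now put $z=a^nb^n$. At least $n/T'$ of the exponents $1\le r\le n$ give equivalent words $xa^rz^\omega$. Choose one of these words, $W$, and accepting runs of all of them against $W$.

Suppose that in one run head 2 passes $(|x|+1)(N+2)$ blocks $a$ before head 1 finishes $x$. Then the run has a loop labeled $(\varepsilon,a^d)$, with $d>0$, at a block boundary of tape 2. Mirror this loop and use that $\eta_0$ respects $\mathcal A$. Every block then has such a loop, so all blocks are exchangeable.

Otherwise, the state and the position of head 2 when head 1 finishes $x$ take a number of values bounded independently of $n$. Choose an entry of $W$ that is late enough for all the runs. By Lemma 5(2), each run has a configuration with head 2 there and head 1 within $K$ of an entry. For large $n$, two runs, with exponents $r\ne r'$, agree on the earlier state and position and also on this later state and offset.

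Continue both along the first run to the end of the current copy of $z$. This shows that blocks of the form $a^rz^d$ and $a^{r'}z^{d'}$ are exchangeable. Fix weights $\mu$ of $a$ and $\nu$ of $b$. The resulting weights of the two blocks differ by

$$(r-r')\mu+(d-d')\,n(\mu+\nu),$$

which is nonzero because $0<|r-r'|<n$.

**Step 4: all words of some $D_j$ are exchangeable.** Let $y,y'\in D_{k'}$ be exchangeable, with weights $0<m<m'$, and put $\delta=m'-m$. The words $y^{m'}$ and $(y')^m$ share a weight, so $y^m$ and $y^{m+\delta}$ are exchangeable. Hence all powers of $y$ whose exponent is a positive multiple of $m\delta$ are exchangeable.

Every block with a weight divisible by $m^2\delta$ shares a weight with such a power. These blocks form a regular set, which contains a power of every word of $D_{k'}$. It therefore contains $D_j$ once $j\ge k'$ and $\eta_j$ recognizes it.

In each case, the exchangeability of all words of $D_j$ follows from finitely many explicit paths and inclusions of regular languages.

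**Step 5: the relation $G$.** For $u,u'\in S_0$, let $uGu'$ if $uy\mathrel{G_0}u'y'$ for some $y,y'\in D_j$. This relation is rational, reflexive and symmetric. For $\beta\in D_j^\omega$, Step 4 gives

$$u\beta\sim uy\beta\sim u'y'\beta\sim u'\beta.$$

This proves part 1.

For part 2, put $C=N|M_j|$ and take $C+1$ words in one $\simeq_t$-class. Since these equivalences grow, we may assume $t\ge j$. Fix $z\in B_t$. For each of the words $u$, take an accepting run of $uz^\omega$ against one common word.

Stop all the runs when head 2 reaches a common position, chosen so late that head 1 has passed $uz$ in each. Head 1 has then read $uz^dw$, where $d\ge1$ and $w$ is a proper prefix of $z$. Two runs, having read $uz^dw$ and $u'z^{d'}w'$, are in the same state and satisfy $\eta_j(w)=\eta_j(w')$. Write $z=w\bar w$, and continue both along the first run over $\bar w$. Then

$$uz^{d+1}\mathrel{G_0}u'z^{d'}w'\bar w.$$

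Both $z^{d+1}$ and $z^{d'}w'\bar w$ lie in $D_j$, so $uGu'$. ∎
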